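# A SHORT PROOF OF KIM'S THEOREM ON EFFICIENCY EQUIVALENT POLYHEDRA IN MULTIPLE OBJECTIVE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Nguyen Thi Bach Kim: the constraints of a feasible multiple objective linear program that are inactive at every efficient point can be deleted without changing the efficient set. If the feasible set contains no lines, the remaining constraints are those active at efficient vertices. If these vertices are also nondegenerate, the remaining constraints form the smallest subsystem with the same efficient set. The only result quoted in the proof is the existence theorem for ordinary linear programs.

*Mathematics Subject Classification.* 90C29.

*Key words and phrases.* Multiple objective linear programming, efficiency equivalence, active constraint, efficient vertex.

## 1. Introduction

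Many constraints of a multiple objective linear program may have no influence on its efficient set. It is therefore natural to replace a polyhedron by a simpler one with the same efficient points. Benson [1] did this in the outcome space. For the decision space, Kim [7, Proposition 2.2] showed that, on a polyhedron that has an efficient point and contains no lines, it suffices to keep the constraints active at efficient vertices. She also showed that all of them are needed when the system is irredundant and the polyhedron is nondegenerate with nonempty interior. The related comparison of constrained and unconstrained efficient sets is studied by Günther and Tammer [5].

The difficulty is to show that deleting constraints creates no new efficient points. The proof in [7], which is the only earlier one known to us, uses three facts about efficient sets: they are connected, they are unions of faces, and they are described by a multiplier criterion from [8]. The proof below needs none of these facts, and it uses no duality. Given an efficient point $y$ of the reduced problem, we choose an efficient point of the original problem whose criteria values fall least short of those of $y$, and we move from it straight toward $y$. The last feasible point on this segment is still efficient. No deleted constraint can stop the motion there, so that point is $y$ itself.

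The devices used are classical. The shortfall is measured by the scalarization of Pascoletti and Serafini [9], which also appears in Benson type algorithms [6]. Ties are broken by the sum of the criteria, as in Ecker and Kouada [3] and Steuer and Choo [11]. Testing efficiency by feasible directions goes back at least to Evans and Steuer [4], and moving along a segment is the usual way to discard inactive constraints in scalar convex programming. Our contribution is to combine them into a direct proof. The proof also shows that irredundancy and a nonempty interior are not needed.

## 2. Efficiency and E-index sets

For vectors $u,u'$, the relation $u\ge u'$ is understood componentwise, and $u>u'$ means that $u\ge u'$ and $u\ne u'$. Fix a $p\times n$ matrix $C$ and put $e:=(1,\dots,1)\in\mathbb R^p$. A point $x'$ *dominates* $x$ if $Cx'>Cx$. The *efficient set* $Q_E$ of a set $Q\subseteq\mathbb R^n$ consists of the points of $Q$ that no point of $Q$ dominates.

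We study the problem

$$\text{(VP)}\qquad \max Cx,\quad x\in X,$$

where $X\subseteq\mathbb R^n$ is the solution set of

$$\langle a^i,x\rangle\ge b_i,\qquad i\in M:=\{1,\dots,m\}.\tag{1}$$

For $J\subseteq M$, let $Q(J)$ be the polyhedron defined by the inequalities with indices in $J$. Thus $X=Q(M)\subseteq Q(J)$. For $x\in\mathbb R^n$, let

$$I(x):=\{i\in M:\langle a^i,x\rangle=b_i\}$$

be the set of *active* indices, and put

$$I_E:=\bigcup_{x\in X_E}I(x).$$

We write $V(X_E)$ for the set of efficient vertices of $X$. A vertex $v$ is *nondegenerate* if $I(v)$ has exactly $n$ elements. In that case the vectors $a^i$, $i\in I(v)$, are linearly independent.

**Definition 2.1** (see [7]). A polyhedron $Q$ is *efficiency equivalent* to $X$ if $Q_E=X_E$. We call $J\subseteq M$ an *E-index set* if $Q(J)$ is efficiency equivalent to $X$.

The following statement contains all three parts of [7, Proposition 2.2].

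**Proposition 2.1.** *Let $X$ be nonempty.*

(i) *If $X$ contains no lines, then*

$$I_E=\bigcup_{v\in V(X_E)}I(v).$$

(ii) *Every set $J$ with $I_E\subseteq J\subseteq M$ is an E-index set. In particular, $I_E$ is one.*

(iii) *If $X$ contains no lines and its efficient vertices are nondegenerate, then every E-index set contains $I_E$. Hence $I_E$ is the unique smallest E-index set.*

We shall use the existence theorem of linear programming (see [10, Corollaries 32.3.3 and 32.3.4]):

**(LP)** *A linear function on a nonempty polyhedron $P$ either attains its maximum or increases strictly along some half-line contained in $P$. If the maximum is attained and $P$ contains no lines, then it is attained at a vertex.*

We also need the observation that efficiency is preserved when the set of active constraints grows.

**Lemma 2.1.** *Let $x\in Q(J)_E$ and $x'\in Q(K)$. If $J\cap I(x)\subseteq K\cap I(x')$, then $x'\in Q(K)_E$.*

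*Proof.* Suppose that $x'+d\in Q(K)$ and $Cd>0$. Then $\langle a^i,d\rangle\ge0$ for $i\in K\cap I(x')$, and so for $i\in J\cap I(x)$. The other inequalities of $Q(J)$ are strict at $x$. Hence, for small $\varepsilon>0$, the point $x+\varepsilon d$ lies in $Q(J)$ and dominates $x$, which is impossible. □

*Proof of Proposition 2.1.* (i) Let $x\in X_E$. The function $u\mapsto\sum_{i\in I(x)}\langle a^i,u\rangle$ is minimized over $X$ at $x$, and its minimizers are exactly the points $u\in X$ with $I(u)\supseteq I(x)$. By (LP), one of them is a vertex $v$, and $v$ is efficient by Lemma 2.1. This gives one inclusion, and the other is trivial.

(ii) Put $Q:=Q(J)$. If $x\in X_E$, then $I(x)\subseteq J$, so Lemma 2.1 with $x'=x$ gives $x\in Q_E$.

Conversely, let $y\in Q_E$. Let $s$ be the least nonnegative number for which

$$P:=\{x\in X: Cx\ge Cy-se\}$$

is nonempty. It exists by (LP), as the value of a linear program in $(x,s)$ that is feasible and bounded below by $0$.

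The function $\langle e,Cx\rangle$ has a maximizer $x^*$ on $P$. Otherwise (LP) would give a direction $d$ with $Cd>0$ and $\langle a^i,d\rangle\ge0$ for all $i\in M$, and then $y+d\in Q$ would dominate $y$. Moreover $x^*\in X_E$, since a point of $X$ dominating $x^*$ would lie in $P$ and give a larger value.

Now let $\theta$ be the least number in $[0,1]$ such that

$$z:=y+\theta(x^*-y)\in X.$$

Since $Cz\ge Cy-\theta se$, the minimality of $s$ forces $\theta=1$ or $s=0$. If $\theta=1$, then $z=x^*$. If $s=0$, then $Cz\ge Cy$, so any point of $X\subseteq Q$ dominating $z$ would dominate $y$. In both cases $z\in X_E$.

Therefore $I(z)\subseteq I_E\subseteq J$, so $y$ satisfies every inequality that is active at $z$. The remaining inequalities are strict at $z$. Hence, for small $\varepsilon>0$,

$$z+\varepsilon(y-z)=y+(1-\varepsilon)\theta(x^*-y)\in X.$$

The minimality of $\theta$ gives $\theta=0$, that is, $y=z\in X_E$.

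(iii) Suppose that an E-index set $J$ omits some $k\in I_E$. By (i), $k\in I(v)$ for an efficient vertex $v$. By nondegeneracy, there is a vector $d$ with

$$\langle a^k,d\rangle=-1,\qquad \langle a^i,d\rangle=0\quad\text{for } i\in I(v)\setminus\{k\}.$$

For small $\varepsilon>0$, the point $w:=v+\varepsilon d$ violates the $k$-th inequality of (1) and no other. Thus $w\in Q(J)\setminus X$, and $J\cap I(v)\subseteq J\cap I(w)$. Since $v\in X_E=Q(J)_E$, Lemma 2.1 gives $w\in Q(J)_E=X_E$. This contradicts $w\notin X$. □

**Remark.** Part (ii) also holds for finitely many concave criteria and constraints $g_i(x)\ge0$ with $g_i$ concave, provided that all these functions are finite on $\mathbb R^n$ and $X$ is nonempty and compact. Indeed, if $u\in Q$ dominated $x\in X_E$, then $x+\varepsilon(u-x)$ would lie in $X$ for small $\varepsilon>0$ and would dominate $x$. For the reverse inclusion, $s$ and $x^*$ exist by compactness. The estimate for the criteria at $z$ and the final step toward $y$ follow from concavity and continuity.

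## 3. Application to the construction of efficiency equivalent polyhedra

Let $C_0:=\{x:Cx\ge0\}$ be the ordering cone. The first phase of the outer approximation algorithm in [7] produces a polyhedron $Q$ with $X\subseteq Q\subseteq X-C_0$, together with its vertex set $V(Q)$. The second phase collects the active indices at the points of $V(Q)\cap X_E$. For completeness, we check that this yields $I_E$. The first assertion below is [7, Proposition 2.1], with essentially the same argument. For the step concerning vertices, see also [2, Lemma 4.1].

**Proposition 3.1.** *Let $C_0$ be pointed, and let $Q$ be a polyhedron with $X\subseteq Q\subseteq X-C_0$. Then $Q_E=X_E$. If, in addition, $X$ is nonempty and contains no lines, then*

$$I_E=\bigcup_{v\in V(Q)\cap X_E}I(v).$$

*Proof.* For each $y\in Q$ there is $x\in X$ with $Cx\ge Cy$. So a point dominated in $Q$ is also dominated in $X$, and $X_E\subseteq Q_E$. If $y\in Q_E$, the corresponding $x$ satisfies $Cx=Cy$. Pointedness means that $\ker C=\{0\}$, so $y=x\in X$ and hence $y\in X_E$.

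Let $v\in V(X_E)$ be the midpoint of $u,u'\in Q$. If some $w\in Q$ dominated $u$, then $(w+u')/2$ would dominate $v\in Q_E$. So $u$, and likewise $u'$, lies in $Q_E\subseteq X$, which forces $u=u'$. Thus $V(X_E)\subseteq V(Q)\cap X_E\subseteq X_E$, and Proposition 2.1(i) applies. □

## 4. An example

We show that nondegeneracy cannot be omitted from Proposition 2.1(iii), even when all the other assumptions of [7] hold. In $\mathbb R^3$, take $b_1=\dots=b_4=0$ and

$$a^1=(-1,0,-1),\quad a^2=(0,-1,-1),\quad a^3=(1,0,-1),\quad a^4=(0,1,-1).$$

Then $X=\{x:x_3\le-\max(|x_1|,|x_2|)\}$ has nonempty interior and contains no lines, and no inequality is redundant. The only vertex is the origin, which is degenerate. Let $C$ have the rows $(1,1,4)$, $(2,1,4)$ and $(1,2,4)$. This matrix is invertible, so $C_0$ is pointed and has nonempty interior.

Each row $(\alpha,\beta,4)$ of $C$ satisfies

$$-(\alpha,\beta,4)=\frac{4+\alpha-\beta}{2}\,a^1+\beta\,a^2+\frac{4-\alpha-\beta}{2}\,a^3.$$

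The three coefficients are positive and $a^1,a^2,a^3$ are linearly independent. So the origin dominates every other point of $Q(\{1,2,3\})$. Hence $X_E=\{0\}$, $I_E=\{1,2,3,4\}$, and $\{1,2,3\}$ is an E-index set. Exchanging $x_1$ and $x_2$ shows that $\{1,2,4\}$ is one too.

A smallest E-index set $J$ would therefore be contained in $\{1,2\}$. But the first two constraints are active at $(1,1,-1)$, so Lemma 2.1 would put this point in $Q(J)_E=\{0\}$. Thus this problem has no smallest E-index set.
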